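# The exact worst-case delay of quasi-kernel polynomials generated by short recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasi-minimal residual method (QMR) replaces the kernel polynomials of GMRES by quasi-kernel polynomials, which are built from a basis with a short recurrence. We determine how much is lost in the worst case, in exact arithmetic, when the recurrence coefficients may be chosen with full knowledge of the linear system. Let $s\ge3$ and $\theta_s=(s-2)/(s-1)$. For every nonsingular system there is an $s$-term recurrence whose residual norm, at each step $m$ before termination, is at most $\sqrt{m+1}$ times that of GMRES at step $\lfloor\theta_sm\rfloor$. Our main result is that $\theta_s$ cannot be increased. For every $\theta\in(\theta_s,1]$ and all large $N$ there is a system of order $N$, with singular values as close to 1 as desired, on which every $s$-term recurrence violates the corresponding bound at some step by a factor exponential in $N$. For QMR without look-ahead and with the best shadow vector, the worst-case delay factor is therefore exactly 2. The lower bound extends, with threshold $1-1/p$, to polynomial iterations with a fixed pattern of operations and $p\ge2$ scalar parameters per step. We also give explicit Toeplitz systems on which every $s$-term recurrence is exponentially worse than GMRES at some step. For $s=3$ they include large Grcar matrices with the first unit vector as initial residual.

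*Keywords:* Non-Hermitian matrices; kernel polynomials; quasi-kernel polynomials; short recurrences; GMRES; QMR; shadow vector; lower bounds; Toeplitz matrices.

## 1. Introduction

In 1984, Faber and Manteuffel [3] showed that optimal Krylov subspace iterates can be generated by short recurrences of conjugate gradient type only for very special matrices (see also [11]). For a general system, the GMRES algorithm [14] keeps the minimal residual property and accepts long recurrences. The QMR algorithm of Freund and Nachtigal [6] and its transpose-free variant [5] keep short recurrences and minimize a substitute for the residual norm. Freund [4] described the second approach in general terms. To any graded polynomial basis he attached a sequence of *quasi-kernel polynomials*, and he showed that an $s$-term recurrence for the basis leads to an iteration with short updates.

The Faber–Manteuffel theorem does not say how far from optimal such an iteration has to be. Nachtigal [12] bounded the ratio of the QMR and GMRES residual norms by the condition number of the basis, but this number is not known in advance. Greenbaum [9, Chapter 6] asked whether there is a short recurrence that gives nearly optimal approximations. She also showed [10] that, for about $N/2$ steps, essentially any three-term recurrence is the nonsymmetric Lanczos process for some left starting vector, or *shadow vector*. In the positive direction, Tichý [15] observed that the shadow vector can be chosen so that prescribed residuals, such as those of GMRES, satisfy the Lanczos orthogonality conditions at steps $1,2,4,8,\ldots$. We are not aware of an earlier lower bound on the delay that holds for all choices of the recurrence coefficients. The recent lower bounds on matrix-vector products in [2] apply to GMRES as well, and so they do not separate short recurrences from long ones.

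In this paper, we settle the question in the form in which the comparison is with GMRES on the same matrix and the same initial residual. For $s\ge3$, put

$$\theta_s:=\frac{s-2}{s-1}. \tag{1.1}$$

For every system, some $s$-term recurrence achieves in $m$ steps what GMRES achieves in $\lfloor\theta_sm\rfloor$ steps, up to the factor $\sqrt{m+1}$ and simultaneously for all $m$ before termination (Theorem 3.2). This is an existence statement, and for $s=3$ it is essentially Tichý's idea with breakdowns excluded. Our main result is the converse (Theorem 4.6). No larger fraction can be guaranteed, even if any subexponential factor is allowed and the matrices are nearly unitary. The same proof gives the limit $1-1/p$ for every iteration with a fixed pattern of operations and $p\ge2$ scalar parameters per step. Since it holds for all values of these parameters, it covers adaptive and randomized choices.

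The matrices in Theorem 4.6 come from a random construction, and their spectra surround the origin. By a separate argument, we obtain explicit Toeplitz systems on which an exponential loss at some step is unavoidable, though without the sharp fraction (Theorem 5.1). They include matrices arbitrarily close to the identity and, for $s=3$, the Grcar matrices used in [4, Section 7.2]. In these examples the initial residual is the first unit vector.

Section 2 fixes the setting. Section 3 constructs recurrences that attain (1.1), and Section 4 proves the matching lower bound. Section 5 treats Toeplitz matrices, Section 6 contains two examples, and Section 7 closes with some remarks.

Exact arithmetic is assumed throughout. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and matrices, vectors and coefficients are taken over $\mathbb F$. We write $\mathscr P_n$ for the polynomials of degree at most $n$ and $\|\cdot\|_2$ for the Euclidean norm. The Euclidean norm of the coefficient vector of a polynomial or Laurent polynomial $f$ is denoted by $\|f\|_c$.

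## 2. Quasi-kernel polynomials and short recurrences

### 2.1. The setting

Let $A$ be a nonsingular $N\times N$ matrix, and let $r_0\ne0$ be the initial residual of a system $Ax=b$. Let $\chi$ be the minimal polynomial of $r_0$ with respect to $A$, and let $J:=\deg\chi$. Then

$$\|f\|:=\|f(A)r_0\|_2$$

is a norm on $\mathscr P_{J-1}$. The $n$th GMRES residual norm is

$$\rho_n:=\min\{\|f\| : f\in\mathscr P_n,\ f(0)=1\}. \tag{2.1}$$

It is nonincreasing in $n$ and positive for $n<J$. The minimizer is the normalized kernel polynomial.

An *$s$-term basis* is a sequence $\varphi_0,\ldots,\varphi_{J-1}$ with $\deg\varphi_j=j$ and

$$\lambda\varphi_j\in\operatorname{span}\{\varphi_{j+1},\varphi_j,\ldots,\varphi_{j-s+2}\},\qquad 0\le j\le J-2, \tag{2.2}$$

where terms with negative index are omitted. By [4, Theorem 3.2], its quasi-kernel polynomials are

$$\psi_m(\lambda)=\frac{\sum_{j=0}^m\overline{\varphi_j(0)}\,\varphi_j(\lambda)}{\sum_{j=0}^m|\varphi_j(0)|^2}. \tag{2.3}$$

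QMR without look-ahead is the case in which $s=3$ and the $\varphi_j$ are Lanczos polynomials of unit norm.

If all $\varphi_j$ have unit norm, the Cauchy–Schwarz inequality gives

$$\|\psi_m\|\le\sqrt{m+1}\,\Big(\sum_{j=0}^m|\varphi_j(0)|^2\Big)^{-1/2}. \tag{2.4}$$

For any scaling, the coefficients in (2.3) form the shortest vector $x$ with $\sum_{j\le m}x_j\varphi_j(0)=1$. Comparison with the coefficients of the kernel polynomial yields Nachtigal's bound

$$\|\psi_m\|\le\operatorname{cond}_2(V)\,\rho_m,\qquad V:=[\varphi_0(A)r_0\ \cdots\ \varphi_{J-1}(A)r_0]. \tag{2.5}$$

### 2.2. Smoothings and schemes

Our lower bounds use only two features of this construction.

**Definition 2.1.** A *smoothing* of polynomials $\varphi_m\in\mathscr P_m$ is a sequence with $\psi_0=1$ and

$$\psi_m=\sigma_m\psi_{m-1}+\tau_m\varphi_m,\qquad \sigma_m,\tau_m\in\mathbb F,\quad|\sigma_m|\le1,\quad\psi_m(0)=1. \tag{2.6}$$

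By (2.3), quasi-kernel polynomials are a smoothing of their basis (cf. [4, Theorem 4.1] and [18]). Rescaling the $\varphi_m$ does not change the set of their smoothings.

**Definition 2.2.** A *scheme of rate $p$* is a sequence $\varphi_m(\cdot\,;\xi)\in\mathscr P_m$, $m\ge0$, depending on scalars $\xi=(\xi_1,\xi_2,\ldots)$, for which there is a constant $c_0$ with the following property. The coefficients of $\varphi_m$ are polynomials of degree at most $(m+2)^{c_0}$ in the variables $\xi_i$ with $i\le pm+c_0$.

After monic normalization, (2.2) has $s-1$ coefficients per step, and $\varphi_m$ has degree at most $m$ in them. Hence a single scheme of rate $s-1$ generates all $s$-term bases up to scaling.

More generally, consider a fixed sequence of operations that starts from $r_0$ and consists of multiplications by $A$, vector additions and multiplications of vectors by scalars. Suppose that the $m$th output uses at most $m$ multiplications by $A$ and $pm+O(1)$ multiplications by scalars. Treating the scalars as variables gives a scheme of rate $p$. Thus transpose-free QMR, and GMRES with a fixed restart or truncation length, arise from schemes of finite rate. The work spent on choosing the scalars, including any products with $A^{\mathrm T}$, is not restricted.

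## 3. Recurrences that attain the fraction $\theta_s$

We use the Lanczos process with $d:=s-2$ shadow vectors $y_1,\ldots,y_d$ (see [1,17]). Put

$$L_i(f):=y_i^{\mathrm T}f(A)r_0,\qquad \Lambda_{jd+i}(f):=L_i(\lambda^jf),\qquad 1\le i\le d,\quad j\ge0.$$

Every linear functional that vanishes on the multiples of $\chi$ can occur as $L_i$. The moments $\mu_{i\nu}:=L_i(\lambda^\nu)$, $0\le\nu<J$, are therefore free, and they determine $L_i$ linearly. Set

$$\Delta_n:=\det[\Lambda_k(\lambda^{\nu-1})]_{k,\nu=1}^n,\qquad\Delta_0:=1,\qquad\Delta:=\Delta_1\Delta_2\cdots\Delta_J.$$

**Lemma 3.1.** *As a polynomial in the moments, $\Delta$ is not identically zero. If $\Delta\ne0$, then for each $n<J$ there is a unique monic $\varphi_n$ of degree $n$ annihilated by $\Lambda_1,\ldots,\Lambda_n$, and these polynomials form an $s$-term basis.*

**Proof.** It suffices to find, for each $n\le J$, complex moments with $\Delta_n\ne0$. Take a complex divisor of $\chi$ of degree $n$. Let $L(f)$ be the coefficient of $\lambda^{n-1}$ in the remainder of $f$ modulo this divisor. Let $c_i$ be the number of $j\ge0$ with $jd+i\le n$, and put $L_i(f):=L(\lambda^{c_1+\cdots+c_{i-1}}f)$. Up to a permutation of rows, the matrix defining $\Delta_n$ is then $[L(\lambda^{j+\nu})]_{j,\nu=0}^{n-1}$. It has ones on the antidiagonal and zeros above it, so $\Delta_n=\pm1$.

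Now let $\Delta\neq0$. Then $\varphi_n$ exists and is unique, and $\Lambda_{n+1}(\varphi_n)=\Delta_{n+1}/\Delta_n\ne0$. Expand $\lambda\varphi_n$ in the basis, and let $j$ be the lowest index that occurs. Then

$$0\ne\Lambda_{j+1}(\lambda\varphi_n)=\Lambda_{j+1+d}(\varphi_n).$$

Hence $j\ge n-d$, which is (2.2). □

**Theorem 3.2.** *Let $s\ge3$. For every nonsingular $A$ and every $r_0\ne0$ there is an $s$-term basis with $\|\varphi_j\|=1$ whose quasi-kernel polynomials satisfy*

$$\|\psi_m\|\le\sqrt{m+1}\,\rho_{\lfloor\theta_sm\rfloor},\qquad0\le m<J. \tag{3.1}$$

*For $s=3$, these are the QMR residual polynomials for a shadow vector with which the Lanczos process does not break down.*

**Proof.** Start from $J$ and apply the map $n\mapsto\lfloor\theta_sn\rfloor$ until $0$ is reached. Call all these integers, including $J$ and $0$, checkpoints. For each checkpoint $0<n<J$, let $U_n$ be the set of monic polynomials $T$ of degree $n$ with

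$$|T(0)|^2/\|T\|^2>\rho_n^{-2}-\rho_0^{-2}. \tag{3.2}$$

This set is open. It is nonempty, since we may add a small multiple of $\lambda^n$ to the kernel polynomial and rescale.

Given arbitrary monic polynomials $T_n$ of these degrees, consider the equations

$$L_i(\lambda^jT_n)=0,\qquad jd+i\le n. \tag{3.3}$$

Each expresses $\mu_{i,n+j}$ in terms of lower moments of $L_i$. If $n'$ is the next larger checkpoint, then

$$n\le n+j<n(d+1)/d=n/\theta_s\le n'.$$

Thus different equations determine different moments, all of order less than $J$. Solving recursively, we obtain all solutions of (3.3) as a polynomial function $\mu(T,\mu')$ of the coefficients of the $T_n$ and of the remaining moments $\mu'$.

Every moment vector with $\Delta\ne0$ has this form, namely with $T_n=\varphi_n$. By Lemma 3.1, the polynomial $\Delta(\mu(T,\mu'))$ is not identically zero. It is therefore nonzero at some point with $T_n\in U_n$ for all $n$. The corresponding basis has $\varphi_n=T_n$ at these checkpoints.

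Scale this basis to unit norm. Since $|\varphi_0(0)|^2=\rho_0^{-2}$, it follows from (3.2) that $\sum_{j\le n}|\varphi_j(0)|^2\ge\rho_n^{-2}$ at every checkpoint $n<J$. Given $m<J$, choose consecutive checkpoints $n\le m<n'$. Then $n=\lfloor\theta_sn'\rfloor\ge\lfloor\theta_sm\rfloor$, and (2.4) gives (3.1).

For $d=1$, the basis is orthogonal for the bilinear form $y_1^{\mathrm T}f(A)g(A)r_0$, and $\Delta\ne0$ excludes breakdown. □

## 4. A matching lower bound

In this section we fix a scheme of rate $p\ge2$ and numbers

$$1-1/p<\theta\le1,\qquad R>1.$$

We shall construct a norm in which a few random polynomials, the *targets*, are exponentially small. An iteration that keeps up with GMRES has to reproduce many of the targets, and a target of degree $n$ uses up about $n$ parameters. The proof makes this count precise and shows that the smoothing coefficients add almost nothing to it.

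### 4.1. Preliminaries

The first lemma is a standard weak form of Harnack's inequality.

**Lemma 4.1.** *Let $\Omega$ be an open disk or annulus, and let $E\subset\Omega$ be compact. Let $\mu$ be a probability measure with bounded density with respect to arc length on a smooth Jordan curve $\Gamma\subset\Omega$. There is a constant $C$ such that every analytic $q\not\equiv0$ with $|q|\le1$ on $\Omega$ satisfies*

$$\int\log\frac1{|q|}\,\mathrm d\mu\le C\log\frac1{\max_E|q|}.$$

**Proof.** Let $x\in E$. By the Riesz decomposition [13], $\log(1/|q|)$ is the sum of a nonnegative harmonic function and of Green functions $G(\cdot,y)$, one for each zero $y$ of $q$. Harnack's inequality bounds the integral of the harmonic part by a constant times its value at $x$.

The function $u(y):=\int G(z,y)\,\mathrm d\mu(z)$ is continuous, is harmonic off $\Gamma$, and vanishes on $\partial\Omega$. Also, $G$ has a positive lower bound on $E\times\Gamma$. Hence $u(y)\le CG(x,y)$ on $\Gamma$, and by the maximum principle on $\Omega$. Now sum over the zeros and minimize over $x$. □

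The second lemma is Warren's theorem [16], in the version that admits the sign zero [7]. Its use for lower bounds in approximation also goes back to [16].

**Lemma 4.2.** *Let $P\ge v\geq1$ and $g\ge1$. Then $P$ real polynomials of degree at most $g$ in $v$ variables take at most $(8\mathrm egP/v)^v$ sign patterns in $\{-,0,+\}^P$.*

The threshold $1-1/p$ comes from the third lemma.

**Lemma 4.3.** *There is an integer $K\ge2$ for which no function $\pi:\{2,\ldots,K\}\to\mathbb N$ satisfies*

$$\lfloor\theta j\rfloor\le\pi(j)\le j,\qquad\sum_{k\in\{\pi(2),\ldots,\pi(j)\}}k\le pj+3,\qquad2\le j\le K. \tag{4.1}$$

*In the sum, each value is counted once.*

**Proof.** Otherwise, by König's lemma, some $\pi$ satisfies (4.1) for all $j\ge2$. Let $k_1<k_2<\cdots$ be its successive record values, first attained at $j_1<j_2<\cdots$. Since $\pi(j_{i+1}-1)\le k_i$, we have

$$k_{i+1}\le j_{i+1}\le(k_i+2)/\theta.$$

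Put $x_i:=(k_1+\cdots+k_i)/k_i$ and $y_i:=k_{i+1}/k_i$. Using (4.1) with $j=j_{i+1}$, we obtain

$$x_{i+1}=1+x_i/y_i,\qquad1<y_i\le1/\theta+o(1),\qquad x_i+y_i\le p/\theta+o(1).$$

Let $x:=\liminf x_i$. Along a subsequence, $x_{i+1}\to x$, $x_i\to x'\ge x$ and $y_i\to y$. Then $x\ge1+x/y$, so that $y>1$ and $x\ge y/(y-1)$. In particular $\theta<1$.

The function $y^2/(y-1)$ decreases on $(1,2]$, and $y\le1/\theta<2$. Therefore

$$\frac p\theta\ge x'+y\ge\frac{y^2}{y-1}\ge\frac1{\theta(1-\theta)}.$$

This contradicts $\theta>1-1/p$. □

### 4.2. Construction of the matrix

Fix $K$ as in Lemma 4.3. Apply Lemma 4.1 to the annulus $R^{-1/2}<|\lambda|<R^{1/2}$, with $E=\Gamma$ the unit circle and $\mu$ normalized arc length. Let $C_R$ be three times the resulting constant, and put

$$B:=4(C_R+4)K^2+1,\qquad L:=K(B+1)^{K^2}.$$

For a given order $N$, set

$$\ell:=\Big\lfloor\frac N{K+1}\Big\rfloor,\qquad\zeta:=\mathrm e^{-\alpha N},\qquad\eta_k:=\zeta^{L+k},\qquad h:=\Big\lceil\frac{(L+K+1)\alpha N}{\log R}\Big\rceil.$$

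Here $\alpha>0$ is independent of $N$ and so small that, for large $N$,

$$K^2(2h+1)\le\ell/4. \tag{4.2}$$

From now on $N$ is large. We use repeatedly that any fixed polynomial in $N$ is then smaller than $\zeta^{-1/2}$.

Identify $\mathscr R:=\mathbb F[\lambda]/(\lambda^N-1)$ with $\mathscr P_{N-1}$. The targets have the form

$$t_k(\lambda)=1+\sum_{\nu=1}^{k\ell}t_{k\nu}\lambda^\nu,\qquad|t_{k\nu}|\le1,\qquad k=1,\ldots,K.$$

Their coefficients will be chosen in Section 4.3. For a Laurent series $q=\sum_{\nu\in\mathbb Z}c_\nu\lambda^\nu$, put $\|q\|_R^2:=\sum R^{2|\nu|}|c_\nu|^2$. If this is finite, the coefficients are summable and $q$ can be reduced modulo $\lambda^N-1$. Define

$$\|f\|^2:=\min\Big\{\|g\|_c^2+\sum_{k=1}^K\eta_k^2\|q_k\|_R^2\ :\ g\in\mathscr R,\ f=g+\sum_{k=1}^Kq_kt_k\text{ in }\mathscr R\Big\}. \tag{4.3}$$

This is the quotient norm of a Hilbert space under a bounded linear map onto $\mathscr R$, so it comes from an inner product. In an orthonormal basis, let $A$ be the matrix of multiplication by $\lambda$, and let $r_0$ be the coordinate vector of $1$. Then $\|f\|=\|f(A)r_0\|_2$, as in Section 2, and $J=N$.

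Let $\mathscr Q$ be the space of Laurent polynomials with exponents in $[-h,h]$. By (4.2), the exponents in $[-h,K\ell+h]$ are distinct modulo $N$. Hence reduction preserves $\|qf\|_c$ for $q\in\mathscr Q$ and $f\in\mathscr P_{K\ell}$. Note also that

$$\|qt_k\|_c\le N\|q\|_c\le N\|q\|_R,\qquad q\in\mathscr Q. \tag{4.4}$$

**Lemma 4.4.** *For every choice of the targets, the following hold.*

(i) *All singular values of $A$ lie in $[1/R,R]$.*

(ii) *$\rho_{k\ell}\le\eta_k$ for $k=1,\ldots,K$.*

(iii) *For each $f\in\mathscr R$ there are $q_1,\ldots,q_K\in\mathscr Q$ with*

$$\|q_k\|_R\le\|f\|/\eta_k,\qquad\Big\|f-\sum_kq_kt_k\Big\|_c\le2\|f\|.$$

**Proof.** Multiplication by $\lambda^{\pm1}$ preserves $\|g\|_c$ in $\mathscr R$ and increases $\|q\|_R$ by at most the factor $R$. Hence $\|A^{\pm1}\|_2\le R$, which is (i). Part (ii) follows from $t_k(0)=1$ and $\|t_k\|\le\eta_k$.

For (iii), take a minimizer in (4.3) and delete from each $q_k$ the terms with $|\nu|>h$. The moduli of the deleted coefficients sum to at most

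$$CR^{-h}\|f\|/\eta_K\le C\zeta\|f\|,$$

with $C$ depending only on $R$. The total error is at most $\|g\|_c+CK\sqrt N\,\zeta\|f\|\le2\|f\|$. □

### 4.3. Choice of the targets

Call $\mathscr F\subset\mathscr R^r$ a *$D$-parameter set*, $D\geq1$, if it is a union of at most $2^N$ images of polynomial maps $\mathbb F^D\to\mathscr R^r$ of degree at most $(N+2)^{c_0}+1$.

Let $1\le k_1<\cdots<k_r\le K$ and $0<\delta\le\zeta$. We say that $\mathscr F$ *reproduces $k_1,\ldots,k_r$ at level $\delta$* if there are $(f_1,\ldots,f_r)\in\mathscr F$ and $q_{ik}\in\mathscr Q$, $k\le k_i$, such that, for all $i$ and $k$,

$$\|q_{ik}\|_R\le1/\delta,\qquad\|q_{ik_i}\|_c\ge\delta, \tag{4.5}$$

$$\Big\|f_i-\sum_{k\le k_i}q_{ik}t_k\Big\|_c\le\delta^B. \tag{4.6}$$

**Lemma 4.5.** *Fix a $D$-parameter set $\mathscr F$, a level $\delta$, and indices with*

$$n:=\ell(k_1+\cdots+k_r)\ge D+\ell/2. \tag{4.7}$$

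*Let the $t_{k\nu}$ be independent and uniformly distributed on $\{t\in\mathbb F:|t|\le1\}$. Then the probability that $\mathscr F$ reproduces $k_1,\ldots,k_r$ at level $\delta$ is at most $2^N\zeta^\ell$.*

**Proof.** Let $\beta:=\dim_{\mathbb R}\mathbb F$. We first reduce the event to finitely many choices of $(f_i)$ and $(q_{ik})$.

By (4.4)–(4.6), all real coordinates of a relevant tuple $(f_i)$ lie in $[-\delta^{-2},\delta^{-2}]$. Compare each coordinate with all integer multiples of $\delta^B$ in this interval. For each map defining $\mathscr F$, the comparisons are the signs of at most $6KN\delta^{-B-2}$ polynomials in $\beta D$ real variables. By Lemma 4.2, there are at most $\delta^{-(B+3)\beta D}$ patterns. We can thus choose at most $2^N\delta^{-(B+3)\beta D}$ tuples such that every relevant tuple differs from one of them by at most $\delta^B$ in each real coordinate.

By (4.2), an array $(q_{ik})$ satisfying (4.5) has at most $\beta\ell/4$ real coordinates, each bounded by $1/\delta$. Hence at most $\delta^{-(B+3)\beta\ell/4}$ arrays, all satisfying (4.5), approximate every such array to the same accuracy.

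Neither selection depends on the targets. If the event occurs, then some selected tuple and array satisfy (4.6) with $\delta^{B-1}$ in place of $\delta^B$. Fix such a pair.

Let $q:=q_{ik_i}$, and let $M(q)$ be the geometric mean of $|q|$ on the unit circle. By (4.5), we have $|q|\le\delta^{-2}$ on the annulus and $\max_{|\lambda|=1}|q|\ge\delta$. Lemma 4.1, applied to $\delta^2q$, gives $M(q)\ge\delta^{C_R}$. For every polynomial $u$ with $u(0)=1$, Parseval's identity and Jensen's inequality give

$$\|qu\|_c\ge M(qu)=M(q)M(u)\ge M(q).$$

Let $Q$ be the matrix with columns $\lambda q,\lambda^2q,\ldots,\lambda^{k_i\ell}q$. Each column has distance at least $M(q)$ from the span of the later ones, and so

$$\det(Q^{\mathrm H}Q)\ge\delta^{2C_Rk_i\ell}.$$

Condition on $t_1,\ldots,t_{k_i-1}$. The $i$th inequality confines the random coefficient vector $x$ of $t_{k_i}$ to a set of the form $\|Qx-y\|_2\le\delta^{B-1}$. The volume of this set is at most $\delta^{(B-1-C_R)\beta k_i\ell}$ times that of the Euclidean unit ball. Since $x$ is uniform on a set containing this ball, the conditional probability is at most $\delta^{(B-1-C_R)\beta k_i\ell}$.

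The earlier inequalities involve only targets on which we have conditioned, so these bounds multiply. We now sum over all selected pairs and use $D+\ell/4\le n-\ell/4$ and $n\le K^2\ell$. The total probability is at most $2^N\delta^{\beta\kappa}$, where

$$\kappa=(B-1-C_R)n-(B+3)(n-\ell/4)=(B+3)\ell/4-(C_R+4)n\ge\ell.\qquad\square$$

We apply the lemma to two kinds of sets, for $2\le j\le K$ and $1\le r\le K$.

The first is $\mathscr P_{j\ell}$, with $r=1$ and $D=j\ell+1$.

The second, $\mathscr F_{j,r}$, consists of the $r$-tuples whose members lie in a common space of the form

$$\operatorname{span}\big(\{f\}\cup\{\varphi_m(\cdot\,;\xi):m\in I\}\big).$$

Here $\xi$ is arbitrary, $f\in\mathscr P_{2\ell}$, and $I\subset\{1,\ldots,j\ell\}$ has at most $K(2h+1)$ elements. There are at most $2^N$ sets $I$. For each of them, we need at most $pj\ell+c_0$ parameters for $\xi$, $2\ell+1$ for $f$, and $\ell/4+K$ for the linear combinations. Thus $\mathscr F_{j,r}$ is a $D$-parameter set with $D=\lfloor(pj+\frac52)\ell\rfloor$.

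We use the levels

$$\delta_i:=\zeta^{K(B+1)^i},\qquad0\le i\le K^2.$$

They satisfy $\delta_0=\zeta^K$, $\delta_{i+1}=\delta_i^{B+1}$ and $\delta_{K^2}=\zeta^L$. The number of sets, index tuples and levels is independent of $N$, while $2^N\zeta^\ell\to0$. We can therefore fix targets such that, at each of these levels:

(a) $\mathscr P_{j\ell}$ reproduces no index $k>j$;

(b) $\mathscr F_{j,r}$ reproduces no indices with $k_1+\cdots+k_r\ge pj+3$.

### 4.4. The main result

**Theorem 4.6.** *Let a scheme of rate $p\ge2$ over $\mathbb F$ be given, and let $1-1/p<\theta\le1$ and $R>1$. There is $c>0$ such that, for all sufficiently large $N$, there are $A\in\mathbb F^{N\times N}$ with singular values in $[1/R,R]$ and $r_0\in\mathbb F^N$ with $J=N$ having the following property. For every $\xi$ and every smoothing $(\psi_m)$ of $(\varphi_m(\cdot\,;\xi))$, there is a step $m$ with $cN\le m<N$ and*

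$$\|\psi_m\|>\mathrm e^{cN}\rho_{\lfloor\theta m\rfloor}. \tag{4.8}$$

**Proof.** Take the system just constructed, and suppose that

$$\|\psi_m\|\le\zeta^{-1/2}\rho_{\lfloor\theta m\rfloor},\qquad2\ell\le m\le K\ell. \tag{4.9}$$

We shall find a function $\pi$ satisfying (4.1). Since $\theta>\frac12$, Lemma 4.4(ii) gives

$$\|\psi_m\|\le\zeta^L\quad(2\ell\le m\le K\ell),\qquad\|\psi_{j\ell}\|\le\zeta^{-1/2}\eta_{\lfloor\theta j\rfloor}\quad(2\le j\le K). \tag{4.10}$$

*Step 1: definition of $\pi$.* Apply Lemma 4.4(iii) to $\psi_{j\ell}$, and call the resulting Laurent polynomials $q_{jk}$. There are fewer than $K^2$ numbers $\|q_{jk}\|_c$, so one of the $K^2$ intervals $[\delta_{i+1},\delta_i)$ contains none of them. Put $\delta:=\delta_i$ for such an interval. Then each $\|q_{jk}\|_c$ is either at least $\delta$ or less than $\delta^{B+1}$. Moreover,

$$\zeta^L\le\delta^{B+1},\qquad\|q_{jk}\|_R\le\zeta^{-K}\le1/\delta.$$

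By (4.10), $\|q_{jk}\|_c\le\zeta^{1/2}$ for $k<\lfloor\theta j\rfloor$. If we also had $\|q_{jk}\|_c<\delta$ for all $k\ge\lfloor\theta j\rfloor$, then (4.4) would give

$$1=\psi_{j\ell}(0)\le\|\psi_{j\ell}\|_c\le2\zeta^L+KN\zeta^{1/2}<1.$$

Hence $\pi(j):=\max\{k:\|q_{jk}\|_c\ge\delta\}$ exists, and $\pi(j)\ge\lfloor\theta j\rfloor$. Dropping the terms with $k>\pi(j)$, we obtain

$$\Big\|\psi_{j\ell}-\sum_{k\le\pi(j)}q_{jk}t_k\Big\|_c\le(2+KN)\delta^{B+1}\le\tfrac12\delta^B. \tag{4.11}$$

Thus $\mathscr P_{j\ell}$ reproduces $\pi(j)$, and (a) gives $\pi(j)\le j$.

*Step 2: only a few basis polynomials matter.* Fix $j$. For $2\ell<m\le j\ell$, put

$$u_m:=\tau_m\varphi_m=\psi_m-\sigma_m\psi_{m-1}.$$

By (4.10), $\|u_m\|\le2\zeta^L$. Lemma 4.4(iii) therefore gives elements $w_m$ of the space $\mathscr Qt_1+\cdots+\mathscr Qt_K$ with $\|u_m-w_m\|_c\le4\zeta^L$. This space has dimension at most $K(2h+1)$.

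Among the $w_m$, choose a basis $(w_\nu)_{\nu\in I}$ of their span with maximal volume. By Cramer's rule, every $w_m$ is a combination of this basis with coefficients of modulus at most 1. Consequently, every $u_m$ lies within $4(|I|+1)\zeta^L$ of $\operatorname{span}\{u_\nu:\nu\in I\}$ in the norm $\|\cdot\|_c$.

By (2.6), each $\psi_{i\ell}$ with $2\le i\le j$ is a combination of $\psi_{2\ell}$ and the $u_m$ with coefficients of modulus at most 1. Hence there are polynomials

$$f_i\in\operatorname{span}\big(\{\psi_{2\ell}\}\cup\{\varphi_\nu:\nu\in I\}\big)\quad\text{with}\quad\|\psi_{i\ell}-f_i\|_c\le4N^2\zeta^L\le\tfrac12\delta^B. \tag{4.12}$$

*Step 3: the count.* Let $k_1<\cdots<k_r$ be the distinct values among $\pi(2),\ldots,\pi(j)$. For each value, choose an index $i\le j$ at which it is taken. The corresponding $f_i$ form a tuple in $\mathscr F_{j,r}$. By (4.11) and (4.12), $\mathscr F_{j,r}$ reproduces $k_1,\ldots,k_r$ at level $\delta$. By (b), $k_1+\cdots+k_r<pj+3$.

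So $\pi$ satisfies (4.1), contrary to the choice of $K$. Therefore (4.9) fails, and the theorem holds with $c=\min\{\alpha/2,1/(K+1)\}$. □

Taking $p=s-1$ and recalling Theorem 3.2, we obtain the exact threshold.

**Corollary 4.7.** *Let $s\ge3$ and $0<\theta\le1$. The following statements are equivalent.*

(i) *There are numbers $C_N=\mathrm e^{o(N)}$ such that every nonsingular system of order $N$ has an $s$-term basis whose quasi-kernel polynomials satisfy $\|\psi_m\|\le C_N\rho_{\lfloor\theta m\rfloor}$ for all $m<J$.*

(ii) *$\theta\le(s-2)/(s-1)$.*

*The equivalence persists if* (i) *is restricted to matrices with singular values in $[1/R,R]$, for any fixed $R>1$. For QMR without look-ahead and with a freely chosen shadow vector, the threshold is $\theta=\frac12$.*

Corollary 4.7 concerns the residual at step $m$. One may instead ask when a tolerance is first met. If the residual polynomials of a method themselves form a scheme of rate $p\geq2$, up to scaling, then keeping the best one so far is a smoothing. In that case (4.8) bounds all residuals up to step $m$ from below. The polynomials (2.3) are multiples of sums $\varphi_0+\sum_{j=1}^mx_j\varphi_j$, which form a scheme of rate $s$. For the best quasi-kernel residual so far, we thus obtain only that the threshold lies between $1-1/(s-1)$ and $1-1/s$.

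## 5. Banded Toeplitz matrices

We now turn to explicit systems, with $\mathbb F=\mathbb C$. Let

$$a(w)=a_1w+a_0+a_{-1}w^{-1}+\cdots+a_{-d}w^{-d},\qquad a_1\ne0,$$

be a Laurent polynomial, and put

$$A=[a_{i-j}]_{i,j=0}^{N-1},\qquad r_0=[1\ \ 0\ \cdots\ 0]^{\mathrm T}. \tag{5.1}$$

Since $A$ is an unreduced upper Hessenberg matrix, $J=N$. Solutions of equations are counted with multiplicity.

**Theorem 5.1.** *Let $s\ge3$, and assume that*

(i) *$a$ has no zero on $|w|=1$ and exactly one zero $w_0$ in $|w|>1$;*

(ii) *for some $z_0$, the equation $a(w)=z_0$ has at least $s$ solutions in $|w|>1$.*

*Then there is $c>0$ such that, for all sufficiently large $N$, the matrix in* (5.1) *is nonsingular and every smoothing of every $s$-term basis satisfies*

$$\max_{m<N}\|\psi_m\|/\rho_m>\mathrm e^{cN}.$$

**Proof.** Let $T$ act on polynomials in $w$ by multiplying by $a$ and deleting negative powers. For a polynomial $f$, put $\hat f:=f(T)1$. Then $\deg\hat f=\deg f$. If $\deg f<N$, the coefficient vector of $\hat f$ is $f(A)r_0$, and so $\|f\|=\|\hat f\|_c$.

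Define $\phi_\nu$ by $\hat\phi_\nu=w^\nu$, and put $\phi_\nu=0$ for $\nu<0$. The relations $\lambda\phi_\nu=\sum_ia_i\phi_{\nu+i}$, $\nu\geq0$, give

$$\sum_{\nu\ge0}\phi_\nu(0)w^{-\nu}=a_1w/a(w).$$

By (i), $\phi_\nu(0)/w_0^\nu$ has a finite nonzero limit. With $\omega:=|w_0|>1$, it follows that

$$|\phi_\nu(0)|\le C\omega^\nu,\qquad\rho_m\le C\omega^{-m}. \tag{5.2}$$

Since $\phi_N$ is a multiple of the characteristic polynomial of $A$, the matrix is nonsingular for large $N$.

*Step 1: branches of the inverse of $a$.* By (ii), on some disk near $z_0$ there are $s$ distinct analytic solutions $w_i(z)$ of $a(w)=z$ with $|w_i|>1$. Suppose that two of them had equal modulus on an open set. Their ratio would be a constant $\epsilon\ne1$ with $a(\epsilon w)\equiv a(w)$, which is impossible because $a_1\ne0$. Hence there are a smaller closed disk $U$, a number $1<\gamma\le2$ and a numbering such that

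$$|w_1|\ge\gamma,\qquad|w_{i+1}|\ge\gamma|w_i|\qquad\text{on }U. \tag{5.3}$$

Let $\varepsilon>0$ be small and $n:=\lceil\varepsilon N\rceil$. Implied constants below depend only on $a$, $s$ and the choices just made, and $N$ is large in terms of $\varepsilon$. Suppose that

$$\|\psi_m\|\le\mathrm e^{\varepsilon n}\rho_m\qquad\text{for all }m<N. \tag{5.4}$$

*Step 2: basis vectors with a large entry near their end.* Fix $N/2\le m<N$ and write $\hat\psi_m=\sum c_\nu w^\nu$. Since $\sum c_\nu\phi_\nu(0)=1$, some $\nu\le m$ has $|c_\nu|\ge\omega^{-\nu}/(CN)$. As $|c_\nu|\le\|\psi_m\|$, (5.2) and (5.4) give $m-\nu=O(\varepsilon n)$.

By (2.6), $\psi_m$ is a combination of $1$ and the increments $u_k:=\tau_k\varphi_k$, $k\le m$, with coefficients of modulus at most 1. So for some $k\in[\nu,m]$, the coefficient of $w^\nu$ in $\hat u_k$ has modulus at least $|c_\nu|/N$. On the other hand,

$$\|u_k\|\le\|\psi_k\|+\|\psi_{k-1}\|\le\mathrm e^{O(\varepsilon n)}\omega^{-m}.$$

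Put $g:=u_k/\|u_k\|$ and $x(w):=w^{-m}\hat g(w)$. Then $x$ is a polynomial in $1/w$ with $\|x\|_c=1$, and its coefficient of $w^{\nu-m}$ has modulus at least $\mathrm e^{-O(\varepsilon n)}$. The Cauchy–Schwarz inequality and Cauchy's estimate give

$$|x(w)|=O(1)\quad\text{for }|w|\ge\sqrt\gamma,\qquad\max_{|w|=2}|x(w)|\ge\mathrm e^{-O(\varepsilon n)}. \tag{5.5}$$

We carry this out for $m=m_0+jn$, $j=1,\ldots,s$, where $m_0:=\lceil N/2\rceil$, and call the results $g_j$ and $x_j$. For small $\varepsilon$, we have $m_0+sn<N$, and each $g_j$ is a multiple of a basis polynomial with index in $(m_0,m_0+sn]$.

*Step 3: a relation forced by the recurrence.* By (2.2),

$$g_j=\sum_{i=0}^{s-2}e_{ji}\varphi_{m_0-i},\qquad e_{ji}\in\mathscr P_{sn}.$$

Consider the equations $\sum_jf_je_{ji}=0$, $0\le i\le s-2$, for $f_1,\ldots,f_s\in\mathscr P_{s^2n}$. They impose $(s-1)(s^2n+sn+1)$ linear conditions on the larger number $s(s^2n+1)$ of unknowns. Take a nonzero solution whose largest coefficient has modulus 1, and let this coefficient belong to $f_{j_0}$. Then $\sum_jf_jg_j=0$, and hence

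$$\sum_jf_j(T)\hat g_j=0. \tag{5.6}$$

For any polynomial $u$, the Laurent polynomial $T^ku-a^ku$ contains only powers below $k$. This follows by induction, because $Tu-au$ contains only negative powers. Its coefficient norm is at most $2(\max_{|w|=1}|a|)^k\|u\|_c$. Replacing $T$ by $a$ in (5.6) and evaluating at $w_i(z)$ therefore causes an error of at most $\mathrm e^{O(n)}$. After division by $w_i^{m_0}$, we obtain, for $z\in U$ and $1\le i\le s$,

$$\Big|\sum_{j=1}^sX_{ij}(z)f_j(z)\Big|\le\mathrm e^{O(n)}\gamma^{-N/2},\qquad X_{ij}:=w_i^{jn}x_j(w_i). \tag{5.7}$$

*Step 4: the contradiction.* Let $\mu$ be normalized arc length on $\partial U$. In view of (5.5), we can apply Lemma 4.1 to a fixed multiple of $x_j$, in the variable $1/w$ and with the image of $\mu$ under $1/w_j$. We also apply it to $\mathrm e^{-C'n}f_{j_0}$ on a disk containing $U$ and the unit circle, noting that $\max_{|z|=1}|f_{j_0}|\ge1$. For a sufficiently large constant $C'$, this gives

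$$\int\log\frac{C'}{|x_j(w_j)|}\,\mathrm d\mu=O(\varepsilon n),\qquad\int\log\frac{\mathrm e^{C'n}}{|f_{j_0}|}\,\mathrm d\mu=O(n),$$

with nonnegative integrands. By Markov's inequality, there is a single $z\in\partial U$ with

$$|x_j(w_j(z))|\ge\mathrm e^{-O(\varepsilon n)}\quad(1\le j\le s),\qquad|f_{j_0}(z)|\ge\mathrm e^{-O(n)}. \tag{5.8}$$

Put $W:=\prod_i|w_i(z)|^{in}\ge1$. In the expansion of $\det X(z)$, the diagonal term has modulus at least $W\mathrm e^{-O(\varepsilon n)}$. By (5.3) and (5.5), every other term is $O(W\gamma^{-n})$. For small $\varepsilon$, it follows that $|\det X(z)|\ge\mathrm e^{-O(\varepsilon n)}$.

All entries of $X(z)$ are bounded by $\mathrm e^{O(n)}$. Thus (5.7), (5.8) and Cramer's rule give

$$\mathrm e^{-O(n)}\le|f_{j_0}(z)|\le\mathrm e^{O(n)}\gamma^{-N/2}.$$

This is false if $\varepsilon$ is small enough and $N$ is large. Hence (5.4) fails, and the theorem holds with $c=\varepsilon^2$. □

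Together with (2.5), this has the following consequence.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, and for large $N$, every Krylov basis $V$ for* (5.1) *generated by an $s$-term recurrence has $\operatorname{cond}_2(V)>\mathrm e^{cN}$, however its columns are scaled.*

## 6. Examples

We use the argument principle in the following form. If the curve $a(\mathrm e^{\mathrm it})$ avoids $z$ and has winding number $k$ about $z$, then $a(w)=z$ has $1-k$ solutions in $|w|>1$.

### 6.1. Example 1

For $s\ge3$ and $0<\varepsilon<1$, let

$$a(w)=1-\tfrac12\varepsilon\,(2^{-s}w+w^{1-s}).$$

On the unit circle $|a-1|\le\varepsilon$. Hence $\|A-I\|_2\le\varepsilon$, and assumption (i) holds. The equation $a(w)=1$ has $s$ solutions of modulus 2, so (ii) holds too.

For this system, the orthonormal polynomials satisfy an $(s+1)$-term recurrence. Thus $s+1$ terms reproduce GMRES exactly, whereas for large $N$ every $s$-term recurrence loses an exponential factor at some step.

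### 6.2. Example 2

The Grcar matrix [8] has the symbol

$$a(w)=-w+1+w^{-1}+w^{-2}+w^{-3}.$$

With $x=\cos t$, we have

$$\operatorname{Re}a(\mathrm e^{\mathrm it})=\tfrac32+\tfrac12(2x+1)(4x^2-3),\qquad\operatorname{Im}a(\mathrm e^{\mathrm it})=-(4x^2+2x+1)\sin t.$$

The curve meets the real axis only at $a(1)=3$ and $a(-1)=1$. Its winding number about $0$ is therefore zero, and (i) holds.

In the lower half-plane, the curve meets the line $\operatorname{Re}z=\frac32$ at $t=\frac\pi6,\frac{2\pi}3,\frac{5\pi}6$. The imaginary parts there are $-2-\frac12\sqrt3$, $-\frac12\sqrt3$ and $-2+\frac12\sqrt3$. Only the first and third points lie below $z_0=\frac32-\mathrm i$, and at both the curve passes from right to left. The winding number about $z_0$ is thus $-2$, and (ii) holds with $s=3$.

Consequently, for large Grcar matrices and $r_0$ as in (5.1), QMR without look-ahead either breaks down or is exponentially worse than GMRES at some step, whatever the shadow vector. This statement is asymptotic. It makes no claim about the experiment in [4], where $N=200$ and $r_0$ is random.

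## 7. Concluding remarks

We have shown that, for $s\ge3$ and with the best possible coefficients, quasi-kernel polynomials from an $s$-term recurrence lag behind kernel polynomials by a worst-case factor of exactly $(s-1)/(s-2)$ in the iteration number. No other scheme with $s-1$ parameters per step does better, with or without smoothing. The obstruction persists for nearly unitary matrices and is not removed by allowing a subexponential factor in the residual norm.

These are worst-case results in exact arithmetic. The recurrences of Section 3 are built from the GMRES polynomials and do not constitute a practical algorithm. The lower bounds use nonnormal matrices and specially chosen initial residuals. They do not exclude better behavior for normal matrices or random initial residuals, or in comparisons with upper bounds for GMRES in place of its actual residuals.
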